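# Reaching Goals Without Burn-In: Tight Sample Complexity for the Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of samples needed to learn an $\epsilon$-optimal policy in a Stochastic Shortest Path (SSP) problem. Chen, Tirinzoni, Pirotta and Lazaric (2023) identified the leading term $\mathcal N=\tau B_\star^2SA/\epsilon^2$. Here $S$ and $A$ count the states and actions, $B_\star$ is the largest optimal cost, and $\tau$ is the available bound on the optimal hitting time. Their upper bounds contain further terms that are quadratic in $S$.

With a generative model, we prove that $O(\mathcal N\ln\frac{SA}\delta)$ samples suffice at every accuracy $\epsilon\le B_\star$, and we raise the lower bound to $\Omega(\mathcal N\ln\frac S\delta)$.

Without a generative model, suppose that an action of cost $J$ either ends the episode or resets it. We show that the minimax sample complexity of learning a Markov policy is $\tilde\Theta(\mathcal N+\tau JS/\epsilon)$. This answers two questions left open by Chen et al.

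The main new tool is planning on randomly chosen folds of the data, which makes leave-one-out analysis valid under adaptive exploration. It also reduces the lower-order term of the best known SSP regret bound from $B_\star S^2A$ to $B_\star SA$.

## 1 Introduction

In an SSP problem, an agent pays a cost at each step until it arrives at a goal state. No horizon is fixed in advance, and a poor policy may never arrive. Chen et al. (2023) showed that the difficulty of learning a near-optimal policy is governed by
$$\tau=\min\{T_\ddagger,\overline T\},\qquad T_\ddagger=B_\star/c_{\min}.$$
Here $c_{\min}$ is the smallest cost, and $\overline T\le\infty$ is a known bound on the hitting time of the optimal policy. Learning can be impossible when $\tau=\infty$, so we assume $\tau<\infty$ and write $\mathcal N=\tau B_\star^2SA/\epsilon^2$.

With a generative model, they prove a lower bound of order $\mathcal N\ln\frac1\delta$. Written in full, their upper bound is $\tilde O(\mathcal N+\tau B_\star S^2A/\epsilon+\tau^2S^2A)$. The two agree, up to logarithms, only when $\epsilon\lesssim B_\star/\max\{S,\sqrt{\tau S}\}$.

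> *Question 1: Is $\mathcal N$ the right rate at every accuracy, and which logarithmic factor goes with it?*

We show that it is, and that the factor lies between $\ln\frac S\delta$ and $\ln\frac{SA}\delta$. This determines the sample complexity up to a constant whenever $A$ is polynomial in $S/\delta$.

The gap is much wider in best-policy identification (BPI), where samples come only from trajectories. Chen et al. show that BPI needs exponentially many samples in general, and therefore assume a terminal action of cost $J$. Their lower bound then contains the term $J/\epsilon$. Their upper bound contains $B_\star J^4S^2A^2/(c_{\min}^3\epsilon)$, requires positive costs, and does not use $\overline T$. They ask for the minimax rate, and they conjecture that a reset action can replace the terminal action.

> *Question 2: What is the minimax sample complexity of BPI with a terminal action or a reset action?*

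Our main result is that the answer is $\tilde\Theta(\mathcal N+\tau JS/\epsilon)$ in both cases. The algorithm allows zero costs, does not know $B_\star$, and returns a stationary policy. In particular, when $J\le B_\star^2A/\epsilon$, trajectories achieve the generative-model rate up to logarithms.

Finally, the exploration routine behind this result has regret $\tilde O(B_\star\sqrt{SAK}+B_\star SA)$ over $K$ episodes, with no terminal or reset action (Appendix G). To our knowledge, the best earlier lower-order term is $B_\star S^2A$.

| Setting | Bound | Chen et al. (2023) | This paper |
|---|---|---|---|
| Generative model | lower | $\Omega(\mathcal N\ln\frac1\delta)$ | $\Omega(\mathcal N\ln\frac S\delta)$ |
| | upper | $\tilde O(\mathcal N+\frac{\tau B_\star S^2A}{\epsilon}+\tau^2S^2A)$ | $O(\mathcal N\ln\frac{SA}\delta)$ |
| BPI, terminal action | lower | $\Omega(\mathcal N+\frac J\epsilon)$ | $\tilde\Omega(\mathcal N+\frac{\tau JS}\epsilon)$ |
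| | upper | $\tilde O(\frac{T_\ddagger B_\star^2SA}{\epsilon^2}+\frac{B_\star J^4S^2A^2}{c_{\min}^3\epsilon})$ | $\tilde O(\mathcal N+\frac{\tau JS}\epsilon)$ |
| BPI, reset action | both | open | $\tilde\Theta(\mathcal N+\frac{\tau JS}\epsilon)$ |

*Table 1: Summary of results. Samples are counted in transitions.*

## 2 Preliminaries

An instance has a state space $\mathcal S$, an action space $\mathcal A$, an absorbing cost-free goal $g\notin\mathcal S$, known costs $c(s,a)\in[0,1]$, and unknown transition laws $P_{s,a}$ on $\mathcal S_+=\mathcal S\cup\{g\}$. The expected total cost and hitting time of a policy $\pi$ from $s$ are $V^\pi(s)$ and $T^\pi(s)$. A stationary policy is *proper* if $T^\pi$ is finite everywhere.

We assume that a proper policy exists. Let $\pi^\star$ be an optimal proper policy, with value $V^\star$, and put $B_\star=\|V^\star\|_\infty$ and $T_\star=\|T^{\pi^\star}\|_\infty\le\overline T$. As in Chen et al. (2023), we assume $B_\star\ge1$. The equation $V^\star(s)=\min_a\{c(s,a)+P_{s,a}V^\star\}$ holds even when some costs are zero (Bertsekas and Yu, 2013).

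Let $V^{\star,T}(s)$ be the least value of $V^\pi(s)$ over stationary policies with $\|T^\pi\|_\infty\le T$, and let $B_{\star,T}=\|V^{\star,T}\|_\infty$. For $T=\overline T$, including $\overline T=\infty$, we have $V^{\star,T}=V^\star$, with the minimum understood to be over proper policies.

**Learning objective.** With a generative model, the learner may sample any $P_{s,a}$, and its output must satisfy $V^{\hat\pi}\le V^\star+\epsilon$ at all states. In BPI, the learner plays episodes from $s_{\rm init}$, and the inequality is required at $s_{\rm init}$. An algorithm is *$(\epsilon,\delta)$-correct with sample complexity $n$* if, with probability at least $1-\delta$, it returns such a policy within $n$ transitions.

**Other notation.** We write $\mathbb V(P,V)$ for the variance of $V$ under $P$, and $[x]_0^B$ for $x$ clipped to $[0,B]$. Step $t$ of a run is $(s_t,a_t,s_t')$, and a subscript $t$ denotes evaluation at $(s_t,a_t)$, as in $c_t$ and $P_t$. We set $\tau_B=\min\{T,B/c_{\min}\}$, where $T=\overline T$ unless stated otherwise. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

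For real costs $\hat c$ and a kernel $\hat P$, define
$$F(V)(s)=\min_a\,[\hat c(s,a)+\hat P_{s,a}V]_0^B,\qquad F(V)(g)=0,\qquad \mathrm{Plan}(\hat c,\hat P,B)=\lim_{n\to\infty}F^n(0).$$
Since $F$ is monotone and continuous, $\hat V=\mathrm{Plan}(\hat c,\hat P,B)$ is a fixed point, and it lies below every $U\ge0$ with $F(U)\le U$. A *greedy* action minimizes $\hat c(s,a)+\hat P_{s,a}\hat V$.

## 3 Lower Bound with a Generative Model

For $4\le B\le H$ and $H\ge8$, let $\mathfrak M(B,H)$ be the class of instances with $S$ states and $A$ actions in which every action costs $B/H$, $B/4\le B_\star\le B$, and $T_\star\le H$. On this class $\tau=\Theta(H)$ for any $\overline T\ge H$. To cover smaller values of $c_{\min}$, take $\overline T=H$ and add an unreachable state with a cheap transition to $g$.

**Theorem 1.** *Let $A\ge2$, $\epsilon\le B/48$ and $\delta\le1/16$. With a generative model, any algorithm that is $(\epsilon,\delta)$-correct on $\mathfrak M(B,H)$ has worst-case sample complexity*
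$$\Omega\Big(\frac{HB^2SA}{\epsilon^2}\ln\frac S\delta\Big).$$

The bound allows adaptive sampling and arbitrary output policies. It is a minimax statement, and it does not replace the separate finding of Chen et al. that adapting to a small $T_\star$ is impossible.

**Proof sketch.** Each state carries its own bandit problem. All $S$ problems must be solved together, so a typical one must be solved with error probability $O(\delta/S)$. The proof is in Appendix C.

## 4 Algorithm with a Generative Model

The algorithm plans directly in the empirical SSP, after adding a small constant to every cost.

> **Algorithm 1.** Input: $T,\epsilon,\delta$.
>
> The subroutine $\mathrm{Solve}(B,\epsilon',\delta')$ draws $N=\lceil256\,\tau_B(B/\epsilon')^2\ln(2SA/\delta')\rceil$ samples from each pair and forms the empirical kernel $\hat P$. It sets $\eta=\epsilon'/(8\tau_B)$, computes $\hat V=\mathrm{Plan}(c+2\eta,\hat P,B)$, and returns a greedy policy. It *accepts* if $\|\hat V\|_\infty<B$.
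>
> 1. For $j=1,2,\dots$, set $B=2^j\max\{1,\epsilon\}$ and call $\mathrm{Solve}(B,B/2,\delta/(4j^2))$, until a call accepts.
> 2. Output the policy returned by $\mathrm{Solve}(8B,\epsilon,\delta/2)$.

**Theorem 2.** *Suppose that $B_{\star,T}$ and $\min\{T_\ddagger,T\}$ are finite, $0<\epsilon\le B_{\star,T}$, and $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 returns a proper deterministic stationary policy with $V^{\hat\pi}\le V^{\star,T}+\epsilon$, using*
$$O\Big(\min\{T_\ddagger,T\}\,\frac{B_{\star,T}^2SA}{\epsilon^2}\ln\frac{SA}\delta\Big)$$
*samples.*

Taking $T=\overline T$ gives the entry in Table 1. For general $T$, the theorem also removes the lower-order terms under the restricted optimality criterion of Chen et al. The proof is in Appendix D.

## 5 Lower Bound without a Generative Model

**Assumption 1.** There is a known action $a_\dagger$ of cost $J$, possibly larger than $1$, that moves every state to $s_\dagger$. Either $s_\dagger=g$ (*terminal action*) or $s_\dagger=s_{\rm init}$ (*reset action*).

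The terminal case is the assumption of Chen et al. Define $\mathfrak M(B,H,J)$ like $\mathfrak M(B,H)$, except that one of the $A$ actions is $a_\dagger$. A policy is *Markov* if its action distribution depends only on the state and the time step. This covers the outputs of our algorithms and of theirs.

**Theorem 3.** *Let $A\ge3$, $\epsilon\le B/48$ and $\delta\le1/16$. Let $J\ge B$ in the terminal case and $J\ge B/H$ in the reset case. Put $d=\lceil\log_{A-1}(16JH/B)\rceil$, and suppose that $S>d$ and $H\ge4\max\{d,\log_2S\}$. Any BPI algorithm that outputs a Markov policy and is $(\epsilon,\delta)$-correct on $\mathfrak M(B,H,J)$ has worst-case sample complexity*
$$\Omega\Big(\frac{HB^2SA}{\epsilon^2}\ln\frac1\delta+\frac{HJS}{d\,\epsilon}\Big).$$

**Proof sketch.** Chen et al. hide one combination lock behind a transition of probability about $\epsilon/J$. A lock of logarithmic depth $d$ already costs $J$ to a Markov policy that does not know the code. We can therefore hide about $S/d$ locks, and the learner must find a constant fraction of them. We also make each chance of finding one take about $H$ steps. Together these changes gain a factor $HS/d$. The proof is in Appendix E.

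## 6 Algorithm without a Generative Model

The algorithm first explores with low regret. It then turns the observed trajectories into one stationary policy.

**Exploration.** The usual $S^2$ term arises because $\hat V$ depends on the samples in $\hat P_{s,a}$. With a generative model, a leave-one-out argument removes this dependence. Online, the samples at $(s,a)$ also affect how much data every other pair receives, so that argument does not apply directly. We recover it by planning on a random fold of each pair's data.

> **Algorithm 2: $\mathrm{RandomFolds}(\tilde c,B,\lambda,K,M,\delta)$.**
>
> Define $m=SA(1+\lfloor\log_2M\rfloor)$, $\iota=\lceil\ln(3m/\delta)\rceil$, $R=32\iota$ and $G=19R^2m\iota$.
>
> The successive samples of each pair are cut into *blocks* of levels $j=0,1,\dots,\lfloor\log_2M\rfloor$. The block of level $j$ consists of $R$ disjoint *folds* of $2^j$ samples. The last completed block of a pair is its *active* block.
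>
> 1. At the start, and whenever a block is completed, begin a new *phase*. For every pair, draw a fresh uniformly random fold of its active block. Let $\hat P_{s,a}$ be the fold's empirical distribution and $N(s,a)$ its size. If the pair has no active block, set $\hat P_{s,a}(g)=1$ and $N(s,a)=1$. Compute $\hat V=\mathrm{Plan}\big(\tilde c-\frac{6\iota}{\lambda N},\hat P,B\big)$.
> 2. In state $s$, *abort* if $\hat V(s)=B$ or if $M$ steps have been taken. Otherwise play a greedy action.
> 3. *Succeed* once $K$ episodes have ended.

Note that $G=\tilde O(SA)$. The following guarantee holds whether or not $B\ge B_\star$.

**Lemma 4.** *Let $\tilde c\ge0$, $\rho:=4\lambda B\le1/16$ and $W=\mathrm{Plan}(\tilde c,P,B)$. Start Algorithm 2 in any state. With probability at least $1-4\delta$, every phase has $\hat V\le\frac{16}{15}W$, and for every $n$ up to the length of the run,*
$$\sum_{t\le n}\tilde c_t\le kW(s_{\rm init})+3\rho kB+\frac{2G}\lambda,$$
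*where $k$ is the number of episodes whose first step is among these $n$ steps.*

**Conversion.** The policy of a single phase may be improper, so we cannot output a random one. We instead use the empirical action frequencies, with a few pseudo-counts on $a_\dagger$. If $n(s,a)$ and $n(s)$ are the visit counts of a run, let
$$\hat\pi(a\mid s)=\frac{n(s,a)+\kappa\,\mathbb I\{a=a_\dagger\}}{n(s)+\kappa},\qquad\kappa=16\ln(M+2)\ln\frac{6SM}\delta.\tag{1}$$
Call $U\ge0$ a *subsolution* for costs $\tilde c$ if $U(g)=0$ and all its *gaps* $\Delta(s,a)=\tilde c(s,a)+P_{s,a}U-U(s)$ are nonnegative.

**Lemma 5.** *Under Assumption 1, run any learner for at most $M$ steps. Let $U$ be a subsolution for costs $\tilde c\ge0$. With probability at least $1-\delta$, the following holds if the run consists of $K\ge1$ complete episodes. The policy (1) is proper, and its value $\tilde V$ under $\tilde c$ satisfies*
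$$\tilde V(s_{\rm init})-U(s_{\rm init})\le\frac eK\Big(\sum_t\Delta_t+2\kappa SJ'\Big)$$
*for every $J'>0$ with $J'\ge\|\tilde c\|_\infty$ and $J'\ge\max_s\tilde c(s,a_\dagger)+\tilde V(s_\dagger)$.*

The additive term has no factor $A$, in agreement with Theorem 3. It remains to search for the scale $B$.

> **Algorithm 3.** Input: $\overline T,\epsilon,\delta$. For rounds $j=1,2,\dots$:
>
> 1. Set $B=2^j\max\{1,\epsilon\}$, $\eta=\epsilon/(4\tau_B)$, $\lambda=\epsilon/(256B^2)$ and $\delta_j=\delta/(12j^2)$.
> 2. Let $K$ be the least positive integer with $K\ge2^{14}GB^2/\epsilon^2+64\kappa S(J+2B)/\epsilon$, where $G$ and $\kappa$ are computed from $M=\lceil2K\tau_B\rceil$ and $\delta_j$.
> 3. Run $\mathrm{RandomFolds}(c+\eta,B,\lambda,K,M,\delta_j)$ from $s_{\rm init}$ with fresh data. If it succeeds, output the policy (1). If it aborts, play $a_\dagger$ and begin the next round.

**Theorem 6.** *Under Assumption 1, for all $0<\epsilon\le B_\star$ and $\delta\in(0,1)$, Algorithm 3 is $(\epsilon,\delta)$-correct with sample complexity*
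$$\tilde O\Big(\min\{T_\ddagger,\overline T\}\Big(\frac{B_\star^2SA}{\epsilon^2}+\frac{JS}\epsilon\Big)\Big).$$

Both terms match Theorem 3 up to logarithms. The proofs for this section are in Appendix F.

## 7 Conclusion

The rate $\tau B_\star^2SA/\epsilon^2$ holds without a burn-in term. Under Assumption 1, giving up the generative model adds $\tau JS/\epsilon$, up to logarithms.

Several questions remain. With a generative model, the gap between $\ln(S/\delta)$ and $\ln(SA/\delta)$ is open. In BPI, we have not optimized the logarithmic factors, the lower bound involving $J$ concerns Markov outputs, and communicating SSPs without a reset are not covered. We also assume exact planning and do not study running time.

## Appendix A. Related Work

**Generative models.** Tarbouriech et al. (2021a) gave the first PAC bounds for SSP. The bounds of Chen et al. (2023) are the best earlier ones that we know, both with and without a generative model. For discounted MDPs, Li et al. (2020) covered the full accuracy range, and Zurek and Chen (2026) obtained rates that are sharp up to constants under nonadaptive sampling.

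Our Lemma 9 adapts to SSP the leave-one-out construction of Agarwal et al. (2020) and the monotone-residual idea of Zurek and Chen. Lemma 7 is a one-step form of the total-variance argument (Azar et al., 2013). Perturbing costs and doubling a guess of $B_\star$ are standard (Cohen et al., 2020; Tarbouriech et al., 2021b). The bandit construction comes from Mannor and Tsitsiklis (2004) through Chen et al. (2023). A factor $\ln S$ from solving many problems at once is familiar in noisy computation (Feige et al., 1994).

**Online learning.** The regret bound $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ appears in Tarbouriech et al. (2021b), Chen et al. (2021) and Xu et al. (2026). Zhang et al. (2024) removed the burn-in for time-inhomogeneous finite-horizon MDPs. We borrow their disjoint doubling batches and their union bound over update orders. Their argument also uses independence between time layers, which an SSP lacks. Lemma 11 takes its place.

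Subsampling is known to limit overfitting in adaptive data analysis (Blanc, 2023). Lemma 14 is an instance of the tensorization of strong data processing (Ahlswede and Gács, 1976); Brakensiek (2017) studies related isoperimetric inequalities. Our bounds retain logarithms of the horizon and use stationary planning, so they do not settle the finite-horizon question of Zhou et al. (2026).

**Conversion.** Reading a stationary policy from an occupancy measure is classical (Altman, 1999), and action-free rates of order $S/K$ occur in imitation learning (Rajaraman et al., 2020). Lemma 5 handles adaptively generated data and an unbounded horizon.

## Appendix B. Preliminaries

Let $V\in[0,B]^{\mathcal S_+}$, $\lambda B\le1$ and $s'\sim P$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\big(\pm\lambda(V(s')-PV)-\lambda^2\mathbb V(P,V)\big)\le1.$$
Fix either sign. If $\hat P$ is the empirical distribution of $N$ independent samples, Markov's inequality gives
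$$\Pr\Big[\pm(\hat P-P)V\ge\lambda\mathbb V(P,V)+\frac y{\lambda N}\Big]\le e^{-y}.\tag{2}$$
If each $V_t\in[0,B]^{\mathcal S_+}$ is determined before $s_t'$ is drawn, Ville's inequality gives, with probability at least $1-e^{-y}$,
$$\pm\sum_{t\le n}\big(V_t(s_t')-P_tV_t\big)\le\lambda\sum_{t\le n}\mathbb V(P_t,V_t)+\frac y\lambda\quad\text{for all }n.\tag{3}$$

Next, let $\eta\ge0$ and $W=\mathrm{Plan}(c+\eta,P,B)$. Then $W$ is a subsolution for $c+\eta$, and
$$W\le V^\pi+\eta T^\pi\ \text{ for every proper }\pi,\qquad W\le V^{\star,T}+\eta\tau_B.\tag{4}$$
The first bound holds because $U=V^\pi+\eta T^\pi$ satisfies $F(U)\le U$. The second is trivial where $V^{\star,T}(s)\ge B$. At any other state, a policy attaining $V^{\star,T}(s)$ has $T^\pi(s)\le\tau_B$, and the first bound applies.

In the next three lemmas, $\rho=4\lambda B\le1/16$ and $\phi(x)=x-2\lambda x^2$. On $[0,B]$ we have $1-\rho\le\phi'\le1$, so $(1-\rho)x\le\phi(x)\le x$. We also use $(1-\rho)^{-2}\le1+3\rho$.

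**Lemma 7.** *Let $V\in[0,B]^{\mathcal S_+}$, $v\in[0,B]$ and $x,y\ge0$. If $x+PV-\lambda\mathbb V(P,V)\le v+y$, then*
$$(1-\rho)x+P\phi(V)+\lambda\mathbb V(P,\phi(V))\le\phi(v)+y.$$

*Proof.* Expanding the quadratic and using $P(V-v)^2\ge\mathbb V(P,V)$,
$$P\phi(V)-\phi(v)=\phi'(v)(PV-v)-2\lambda P(V-v)^2\le y-(1-\rho)x-\lambda\mathbb V(P,V).$$
Since $\phi$ is 1-Lipschitz, $\mathbb V(P,\phi(V))\le\mathbb V(P,V)$. ∎

**Lemma 8.** *Let $\tilde c,b\ge0$ and $W=\mathrm{Plan}(\tilde c,P,B)$. Suppose that every pair satisfies*
$$(\hat P_{s,a}-P_{s,a})\phi(W)\le\lambda\mathbb V(P_{s,a},\phi(W))+b(s,a).$$
*Then $\mathrm{Plan}(\tilde c-2b,\hat P,B)\le W/(1-\rho)$.*

*Proof.* It suffices to check $F(U)\le U$ for $U=\phi(W)/(1-\rho)$, where $F$ is the empirical operator. If $W(s)=B$, then $U(s)\ge B$. Otherwise some action has $\tilde c(s,a)+P_{s,a}W=W(s)$. Lemma 7 and the hypothesis give
$$(1-\rho)\tilde c(s,a)+\hat P_{s,a}\phi(W)-b(s,a)\le\phi(W(s)).$$
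Dividing by $1-\rho\ge1/2$ yields $\tilde c(s,a)-2b(s,a)+\hat P_{s,a}U\le U(s)$. ∎

**Lemma 9.** *Fix $\hat c$ and all rows of $\hat P$ except $\hat P_{s,a}$, which is the empirical distribution of $N$ independent samples from $P_{s,a}$. Let $\hat V=\mathrm{Plan}(\hat c,\hat P,B)$ and $\hat u=[\hat c(s,a)+\hat P_{s,a}\hat V]_0^B$. Define the score of $(s,a)$ as*
$$L=\lambda N\big(\hat c(s,a)+P_{s,a}\hat V-\lambda\mathbb V(P_{s,a},\hat V)-\hat u\big)_+\,\mathbb I\{\hat u<B\}.$$
*Then $\Pr[L\ge y]\le e^{-y}$ for all $y>0$.*

*Proof.* For $u\in[0,B]$, let $F_u$ be $F$ with its clipped $(s,a)$ entry replaced by $u$, and let $V_u=\lim_nF_u^n(0)$. These functions are deterministic. Induction on $n$ gives $0\le V_{u'}-V_u\le u'-u$ for $u\le u'$.

We claim that $\hat V=V_{\hat u}$. Since $\hat V$ is a fixed point of $F_{\hat u}$, we have $V_{\hat u}\le\hat V$. The $(s,a)$ entry of $F$ at $V_{\hat u}$ is therefore at most $\hat u$. Hence $F(V_{\hat u})\le V_{\hat u}$, which gives $\hat V\le V_{\hat u}$.

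Consider the deterministic compact set
$$\mathcal U=\Big\{u\in[0,B]:\hat c(s,a)+P_{s,a}V_u-\lambda\mathbb V(P_{s,a},V_u)-u\ge\frac y{\lambda N}\Big\}.$$
If $L\ge y$, then $\hat u\in\mathcal U$ and $\hat c(s,a)+\hat P_{s,a}V_{\hat u}\le\hat u$. Let $u^*=\max\mathcal U$. Since $V_u-u$ is nonincreasing in $u$, we also have $\hat c(s,a)+\hat P_{s,a}V_{u^*}\le u^*$. Therefore
$$(P_{s,a}-\hat P_{s,a})V_{u^*}\ge\lambda\mathbb V(P_{s,a},V_{u^*})+\frac y{\lambda N},$$
which has probability at most $e^{-y}$ by (2). ∎

If $\hat V(s)<B$ and $a$ is greedy at $s$, then $\hat u=\hat V(s)$. By the definition of the score,
$$\hat c(s,a)+P_{s,a}\hat V-\lambda\mathbb V(P_{s,a},\hat V)\le\hat V(s)+\frac L{\lambda N}.\tag{5}$$

## Appendix C. Omitted Details in Section 3

Let $c_0=B/H$, $q=2/H\le1/4$ and $\alpha=24\epsilon/B\le1/2$. An *arm* $i$ is a state-action pair that moves to $g$ with probability $q_i$ and otherwise stays in place. In *configuration $0$*, arm $0$ has $q_0=q(1+\alpha)$ and every other arm has $q_i=q$. *Configuration $i\ne0$* differs only in that $q_i=q(1+2\alpha)$.

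**Lemma 10.** *At a state whose actions are the arms, no policy is $\epsilon$-optimal in both configuration $0$ and configuration $i\ne0$.*

*Proof.* Take a policy of finite cost, and let $e_j$ be its probability of finishing through arm $j$. It pulls arm $j$ an expected $e_j/q_j$ times, so its cost is $\sum_je_jc_0/q_j$. In either configuration, the smallest value of $c_0/q_j$ is below all others by at least
$$\frac B2\cdot\frac{\alpha}{(1+\alpha)(1+2\alpha)}\ge4\epsilon.$$
An $\epsilon$-optimal policy thus has $e_i\le1/4$ in configuration $0$, and $e_i\ge3/4$ in configuration $i$.

Under the natural coupling, raising $q_i$ only ends the episode earlier, so it cannot increase the expected number of pulls of arm $i$. It therefore multiplies $e_i$ by at most $1+2\alpha\le2$. The two requirements are incompatible. ∎

One sample of arm $i$ has KL divergence at most $\beta:=8\alpha^2q=O(\epsilon^2/(HB^2))$ between the two configurations. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of an algorithm truncated at $n$ samples, and let $N_i$ count its samples of arm $i$. The chain rule and data processing give $\beta\,\mathbb EN_i\ge\mathbb P(\mathcal E)\ln(1/\mathbb P'(\mathcal E))-\ln2$ for every event $\mathcal E$. Hence
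$$\mathbb P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P'(\mathcal E)\ge\tfrac14e^{-2\beta\,\mathbb EN_i}.\tag{6}$$

**Proof of Theorem 1.** For $z\in\{0,\dots,A-1\}^{\mathcal S}$, let $\mathcal M_z$ put each state $s$ in configuration $z_s$. These instances lie in $\mathfrak M(B,H)$. Let $\mathcal E_z$ be the event that the algorithm returns, within $n$ samples, a policy that is $\epsilon$-optimal in $\mathcal M_z$. Suppose that $\mathbb P_z(\mathcal E_z)\ge1-\delta$ for all $z$.

Write $z^{s\to i}$ for $z$ with coordinate $s$ set to $i$. By Lemma 10, the event $\mathcal E_z$ and the events $\mathcal E_{z^{s\to0}}$ with $z_s\ne0$ are pairwise disjoint. Thus $\sum_{s:z_s\ne0}\mathbb P_z(\mathcal E_{z^{s\to0}})\le\delta$.

Average this over the product prior $\nu$ in which each coordinate is $0$ with probability $1/2$ and is otherwise uniform on the nonzero values. Reindexing the sum gives
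$$\delta\ge\sum_z\sum_{s:z_s=0}\sum_{i\ne0}\frac{\nu(z)}{A-1}\,\mathbb P_{z^{s\to i}}(\mathcal E_z).$$
The weights in this sum total $S/2$. With the same weights, the sum of $\mathbb E_zN_{s,i}$ is at most $n/(A-1)$. By (6) and Jensen's inequality,
$$\delta\ge\frac S8\exp\Big(-\frac{4\beta n}{S(A-1)}\Big).$$
Finally, $\ln\frac S{8\delta}\ge\frac14\ln\frac S\delta$ because $S/\delta\ge16$. ∎

## Appendix D. Omitted Details in Section 4

**Proof of Theorem 2.** Consider one call $\mathrm{Solve}(B,\epsilon',\delta')$. Every call has $\epsilon'\le B/2$. Put $\lambda=\epsilon'/(32B^2)$, so that $\rho=\epsilon'/(8B)\le1/16$ and $\lambda N\eta\ge\ln(2SA/\delta')$. Let $W=\mathrm{Plan}(c+4\eta,P,B)$.

By (2) and Lemma 9, with probability at least $1-\delta'$, the hypothesis of Lemma 8 holds with $b=\eta$ and every score is at most $\lambda N\eta$. Lemma 8 and (4) then give
$$\hat V\le\frac W{1-\rho},\qquad W\le V^{\star,T}+\frac{\epsilon'}2.\tag{7}$$
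If $B\ge2B_{\star,T}$, then $\hat V\le\frac{16}{15}\cdot\frac34B<B$, so the call accepts.

Whenever the call accepts, (5) and Lemma 7 show that each greedy pair satisfies
$$(1-\rho)(c(s,a)+\eta)+P_{s,a}\phi(\hat V)\le\phi(\hat V(s)).$$
Iterating along the greedy policy $\hat\pi$ gives
$$V^{\hat\pi}+\eta T^{\hat\pi}\le\frac{\hat V}{1-\rho}.\tag{8}$$
So $\hat\pi$ is proper, and (7) yields $V^{\hat\pi}\le W+3\rho B\le V^{\star,T}+\epsilon'$.

These conclusions hold for all calls with probability at least $1-\delta$. The search therefore stops at some round $j$ with $B\le4B_{\star,T}$. By (8), the policy $\pi_0$ of that round satisfies $V^{\pi_0}+\eta_0T^{\pi_0}\le\frac{16}{15}B$, where $\eta_0=B/(16\tau_B)$. The final call has $\eta\le\eta_0$. Applying (4) to $\pi_0$, and then (7), shows that its value function is at most $4(\frac{16}{15})^2B<8B$. Hence the final call accepts, and its policy has the required accuracy.

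The search uses $O(j\tau_BSA\ln(jSA/\delta))$ samples. Since $2^j\le B/\epsilon$, this is at most a constant times the cost of the final call, which is $O(\tau_BB^2SA\epsilon^{-2}\ln(SA/\delta))$.

It remains to note that $\min\{T,B_{\star,T}/c_{\min}\}=\min\{T,T_\ddagger\}$. If $T\ge T_\ddagger$, then $B_{\star,T}=B_\star$. Otherwise both sides equal $T$. ∎

## Appendix E. Omitted Details in Section 5

**Proof of Theorem 3.** We keep the notation of Appendix C and prove the two terms separately. Actions other than $a_\dagger$ are called *ordinary*. In both constructions, ordinary actions at unused states lead directly to $g$.

*First term.* Build a complete binary tree with root $s_{\rm init}$ and depth $h=\lfloor\log_2(S+1)\rfloor-1\le H/4$. At an internal node, one ordinary action goes left and the others go right. All ordinary actions at the leaves are arms. One of them is arm $0$, and at least $SA/12$ others remain. Every configuration lies in $\mathfrak M(B,H,J)$ and has $V^\star(s_{\rm init})\le3B/4$.

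A policy of finite cost pays at least $\sum_je_j(hc_0+c_0/q_j)+e_\dagger J$. Here $e_\dagger$ is its probability of finishing through $a_\dagger$, which is zero in the reset case. In the terminal case, $J-V^\star(s_{\rm init})\ge B/4\ge4\epsilon$. The proof of Lemma 10 therefore applies at $s_{\rm init}$.

Apply (6) to the event of success in configuration $0$. It gives $\mathbb EN_i\ge\frac1{2\beta}\ln\frac1{4\delta}$ for each $i\ne0$. Summing over $i$ proves the first term.

*Second term.* If $J<2B$, this term is dominated by the first, so assume $J\ge2B$. Let $p=4\epsilon/J$ and $b=\lfloor(S-1)/d\rfloor\ge S/(4d)$. There are $b$ locks, and the transitions are as follows.

- At $s_{\rm init}$, every ordinary action stays with probability $1-q$, moves to $g$ with probability $q(1-p)$, and enters each lock with probability $qp/b$.
- Lock $i$ has states $x_{i,1},\dots,x_{i,d}$, entrance $x_{i,1}$, and a code $z_i\in[A-1]^d$. At $x_{i,l}$, action $z_{i,l}$ advances to the next state, or to $g$ if $l=d$. Other ordinary actions return to the entrance.

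The optimal cost from an entrance is $dc_0\le B/4$, so these instances lie in $\mathfrak M(B,H,J)$.

Fix a Markov policy $\pi=(\pi_t)$. Draw in advance the geometric time $\sigma$ at which ordinary actions would first leave $s_{\rm init}$, and the independent destination. Put $w=\lceil J/c_0\rceil$ and
$$o_i=\mathbb E_\sigma\min\Big\{1,\sum_{t=\sigma+1}^{\sigma+w}\prod_{l=1}^d\pi_{t+l-1}(z_{i,l}\mid x_{i,l})\Big\}.$$
The minimum bounds the probability that a successful pass through lock $i$ begins within $w$ steps of entry and before any use of $a_\dagger$. Without such a pass, the cost paid after entry is at least $J$. In all cases it is at least $dc_0$.

If $\pi$ has finite cost, its suboptimality is the expected sum of the nonnegative gaps of $V^\star$ along its trajectory. Playing $a_\dagger$ at $s_{\rm init}$ has gap at least $J/2$. The expected gap sum after entering a lock is the expected remaining cost minus $dc_0$, and $J-dc_0\ge J/2$. Conditioning on $\sigma$ and the destination gives
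$$V^\pi(s_{\rm init})-V^\star(s_{\rm init})\ge\frac J2\cdot\frac pb\sum_i(1-o_i)=2\epsilon\Big(1-\frac1b\sum_io_i\Big).$$
So an $\epsilon$-optimal policy has $\frac1b\sum_io_i\ge1/2$.

Now draw the codes independently and uniformly, and truncate the learner at $n\le b/(8qp)$ steps. It enters lock $i$ with probability at most $1/8$. Given that it does not, $z_i$ is uniform and independent of the output, so $o_i$ has conditional mean at most $w/(A-1)^d\le1/8$. Thus $\mathbb Eo_i\le1/4$.

By Markov's inequality, the learner succeeds with probability at most $1/2$ on average over the codes. Its worst-case sample complexity must therefore exceed $b/(8qp)=\Omega(HJS/(d\epsilon))$. ∎

## Appendix F. Omitted Details in Section 6

### F.1 Proof of Theorem 6

Fix a round. Let $\tilde c=c+\eta$, $W=\mathrm{Plan}(\tilde c,P,B)$ and $\zeta=K\epsilon/64$. The parameters satisfy $\rho KB=\zeta$ and $2B+\iota/\lambda\le G/\lambda\le\zeta$. By Lemma 4, at every time $n$ of the run,
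$$\sum_{t\le n}\tilde c_t\le kW(s_{\rm init})+5\zeta.\tag{9}$$

Let $U\le B$ be a fixed subsolution for costs $c'\ge0$, with gaps $\Delta$. Apply Lemma 13 (Appendix H) with $V_t=B-U$, $x_t=\Delta_t$ and $y_t=c_t'$. In the telescoping sum, each complete episode contributes
$$\phi(B-U(s_{\rm init}))-\phi(B)\le-U(s_{\rm init})+\rho B.$$
An unfinished episode contributes at most $B\le-U(s_{\rm init})+2B$. Hence, with probability at least $1-\delta_j$, for all $n$,
$$0\le(1-\rho)\sum_{t\le n}\Delta_t\le\sum_{t\le n}c_t'-kU(s_{\rm init})+2\zeta.\tag{10}$$

We use (10) for $(U,c')=(W,\tilde c)$ and, if $B\ge B_\star$, for $(V^\star,c)$. Together with Lemmas 4 and 5, the total failure probability is at most $\sum_j7\delta_j\le\delta$. Assume that none of these events fails.

*Correctness.* Suppose the round succeeds. By (9) and (10), the gaps of $W$ sum to at most $7\zeta/(1-\rho)\le K\epsilon/8$. Let $D_0=\tilde V(s_{\rm init})-W(s_{\rm init})\ge0$. The choice $J'=J+2B+D_0$ is admissible in Lemma 5 for both kinds of $a_\dagger$. The choice of $K$ and the bound $\epsilon\le B/2$ give
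$$D_0\le e\Big(\frac\epsilon8+\frac\epsilon{32}+\frac{D_0}{128}\Big),$$
so $D_0\le\epsilon/2$. By (4), $W\le V^\star+\epsilon/4$. Since $V^{\hat\pi}\le\tilde V$, the output is $\epsilon$-optimal.

*Termination.* Suppose $B\ge2B_\star$. Then $W\le5B/8$, so Lemma 4 gives $\hat V<B$ in every phase. Combining (9) with (10) for $(V^\star,c)$ gives
$$\eta n=\sum_{t\le n}(\tilde c_t-c_t)\le k(W-V^\star)(s_{\rm init})+7\zeta<K\epsilon/2.$$
Thus $n<2K\tau_B\le M$ throughout the run, and the round succeeds.

Every executed round therefore has $B\le4B_\star$ and $\tau_B\le4\tau$. It uses at most $M+1$ steps, with $K=\tilde O(B^2SA/\epsilon^2+JS/\epsilon)$. Summing over the logarithmically many rounds completes the proof. ∎

### F.2 The Random-Fold Lemma

Under adaptive sampling, an individual score may be large. The next lemma controls the *sum* of the scores over blocks, even when each block is evaluated in its worst phase.

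Take $m,\iota,R$ as in Algorithm 2, and let $\mu=e^{-2\iota}$. A *chain* is a sequence $I_1\subset\dots\subset I_m=[m]$ with $|I_p|=p$. There are $m!$ chains.

**Lemma 11.** *Let $X_{i,a}$, for $i\in[m]$ and $a\in[R]$, be independent, with a law that depends only on $i$. For $i\in[m]$ and $I\subseteq[m]$, let $\Lambda_{i,I}\ge0$ be a function of $m$ arguments. Suppose that, for all fixed $(x_j)_{j\ne i}$ and all $y>0$,*
$$\Pr[\Lambda_{i,I}(x_1,\dots,X_{i,1},\dots,x_m)\ge y]\le e^{-y}.$$
*For $r\in[R]^m$, put $L_{i,I}(r)=\Lambda_{i,I}(X_{1,r_1},\dots,X_{m,r_m})$. Let $\ell_{i,I}$ be the largest $\ell$ such that $L_{i,I}(r)\ge\ell$ for at least a fraction $\mu$ of all $r$. Then, with probability at least $1-\delta$, every chain satisfies*
$$\sum_{i=1}^m\max_p\ell_{i,I_p}\le9Rm\iota.$$

*Proof.* Fix a chain. For $w\in[R]^m$, define
$$\mathcal R_i(w)=\{r:r_i=w_i,\ r_j\ne w_j\text{ for all }j\ne i\},$$
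$$Y_i(w)=\sum_{p=1}^m\frac1{|\mathcal R_i(w)|}\sum_{r\in\mathcal R_i(w)}e^{L_{i,I_p}(r)/2}\ \ge1.$$

*Step 1: independence.* Fix $w$, and condition on all variables except $X_{1,w_1},\dots,X_{m,w_m}$. Then $Y_i(w)$ depends only on $X_{i,w_i}$. The $Y_i(w)$ are thus conditionally independent, and the tail hypothesis bounds each conditional mean by $2m\le e^\iota$. So $\mathbb E\prod_iY_i(w)\le e^{m\iota}$.

Write $\mathbb E_w$ for the uniform average over $w$. By Jensen's inequality,
$$\mathbb E\exp\Big(\sum_i\mathbb E_w\ln Y_i(w)\Big)\le\mathbb E_w\,\mathbb E\prod_iY_i(w)\le e^{m\iota}.$$
Markov's inequality and a union bound show that, with probability at least $1-\delta$, every chain satisfies
$$\sum_i\mathbb E_w\ln Y_i(w)\le m\iota+\ln(m!/\delta)\le2m\iota.\tag{11}$$

*Step 2: from $Y_i$ to the quantile.* This step is deterministic. Fix $i$, and let $p$ attain $\ell=\max_p\ell_{i,I_p}$. By averaging, there is $a\in[R]$ such that
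$$E=\{r_{-i}:L_{i,I_p}(r)\ge\ell\text{ when }r_i=a\}$$
has density at least $\mu$ in $[R]^{m-1}$.

By Lemma 14 (Appendix H), for at least half of all $w_{-i}$, the set $E$ has density at least $\mu/2$ among the vectors that differ from $w_{-i}$ in every coordinate. If also $w_i=a$, then $\ln Y_i(w)\ge\ell/2-\ln(2/\mu)$. This covers at least a fraction $1/(2R)$ of all $w$, and $\ln Y_i(w)\ge0$ for the rest. Therefore
$$\ell\le2\ln(2/\mu)+4R\,\mathbb E_w\ln Y_i(w).$$
Summing over $i$ and using (11) gives the bound $6m\iota+8Rm\iota\le9Rm\iota$. ∎

### F.3 Proof of Lemma 4

Draw in advance an i.i.d. sequence of next states for each pair, and reveal one entry at each visit. This defines all $m$ blocks and their folds $X_{i,a}$. Independently, draw uniform vectors $r^{(1)},\dots,r^{(m)}\in[R]^m$. The phase that follows the $p$-th block completion uses fold $r_i^{(p)}$ of each active block $i$. This construction has the same law as the algorithm.

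*Upper bound on $\hat V$.* Apply (2) to $\phi(W)$ and each fold, with $y=3\iota$. The total failure probability is at most $mRe^{-3\iota}\le\delta$. Outside this event, the hypothesis of Lemma 8 holds in every phase with $b=3\iota/(\lambda N)$. For a pair with no active block it holds trivially, since $\hat P_{s,a}\phi(W)=0$. So $\hat V\le W/(1-\rho)$ in every phase.

*Scores.* For $I\subseteq[m]$, call a block active if it is the highest-level block of its pair in $I$. Let $\Lambda_{i,I}(x_1,\dots,x_m)$ be the score of the pair that owns block $i$, when the algorithm plans with fold $x_j$ for each active block $j$. Set it to zero if $i$ is not active. For fixed $I$, the fold sizes and planning costs are deterministic. Lemma 9 therefore verifies the hypothesis of Lemma 11.

Let $I_p$ be the set of the first $p$ blocks completed in the run. Extend this sequence arbitrarily to a chain, and put $\ell_i=\max_p\ell_{i,I_p}$. Lemma 11 covers all chains at once, so $\sum_i\ell_i\le9Rm\iota$ with probability at least $1-\delta$.

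The pre-drawn samples and $r^{(1)},\dots,r^{(p-1)}$ determine whether phase $p$ occurs. If it does, they also determine $I_p$ and all the $\ell_{i,I_p}$. The vector $r^{(p)}$ is independent of these variables. Hence $L_{i,I_p}(r^{(p)})>\ell_{i,I_p}$ has conditional probability less than $\mu$. Since $m^2\mu\le\delta$, with probability at least $1-\delta$ every active block $i$ has score at most $\ell_i$ in every phase.

*Total cost.* Let $V_t$ be the function $\hat V$ in use at step $t$. A step is taken only if $V_t(s_t)<B$, so (5) gives
$$\tilde c_t+P_tV_t-\lambda\mathbb V(P_t,V_t)\le V_t(s_t)+y_t,\qquad y_t=\frac{6\iota+\ell_i}{\lambda2^j},$$
when the played pair has active block $i$ of level $j$. If it has no active block, then $\tilde c_t-6\iota/\lambda\le V_t(s_t)$ and $P_tV_t\le B$, so the inequality holds with $y_t=7\iota/\lambda$.

A pair is played at most $R$ times with no active block, and at most $R2^{j+1}$ times while its level-$j$ block is active. Thus
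$$\lambda\sum_ty_t\le7\iota RSA+2R\sum_i(6\iota+\ell_i)\le(19R+18R^2)m\iota.$$

Apply Lemma 13 with $x_t=\tilde c_t$, which fails with probability at most $\delta$. Split its telescoping sum at the starts of episodes and phases. Each of the $k$ pieces that begin an episode contributes at most $W(s_{\rm init})/(1-\rho)$. There are at most $m+1$ other pieces, and each contributes at most $B$. Since $(m+1)B+\iota/\lambda\le2m\iota/\lambda$ and $R\ge64$,
$$(1-\rho)\sum_{t\le n}\tilde c_t\le\frac{kW(s_{\rm init})}{1-\rho}+\frac G\lambda.$$
Divide by $1-\rho$, and use $(1-\rho)^{-2}\le1+3\rho$ and $W\le B$. ∎

### F.4 Proof of Lemma 5

Let $\theta=1/\ln(M+2)\in(0,1)$ and $\gamma=\theta/8$. For a function $f$ on $\mathcal S_+$, write $Z(f)=\sum_t(P_tf-f(s_t'))$, where the sum is over the whole run.

*Step 1: a uniform bound that adapts to the support.* We show that, with probability at least $1-\delta$, every $h\in[0,1]^{\mathcal S_+}$ with $h(g)=0$ satisfies
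$$Z(h)\le\gamma\sum_t\mathbb V(P_t,h)+\frac\kappa2|\operatorname{supp}h|.\tag{12}$$
For each $l\ge1$, at most $(SM)^l$ such functions have support size $l$ and values in $\{0,1/M,\dots,1\}$. Apply (3) to each of them, with $B=1$, $\lambda=\gamma$ and $y=l\ln(2SM/\delta)$. The failure probabilities sum to at most $\sum_l(\delta/2)^l\le\delta$.

Rounding a general $h$ upward to this grid preserves its support. It changes each of $Z(h)$ and $\sum_t\mathbb V(P_t,h)$ by at most $1$. Since $1+\gamma\le1/\gamma$ and $(\ln(2SM/\delta)+1)/\gamma\le\kappa/2$, inequality (12) follows.

*Step 2: functions of arbitrary size.* Let $f\ge1$ with $f(g)=1$, and define
$$\mathcal Q(f)=\sum_tP_t\big(\sqrt f-\sqrt{f(s_t)}\big)^2.$$
Write $f=1+\sum_{j\ge0}2^jh_j$, where $h_j=[2^{-j}f-1]_0^1$. Then $\sum_j2^j|\operatorname{supp}h_j|\le2\sum_{s\in\mathcal S}f(s)$.

For two states $s,s'$, let $\mathcal I_j$ be the part of $[2^j,2^{j+1}]$ that lies between $f(s)$ and $f(s')$. We have
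$$\sum_j2^j(h_j(s)-h_j(s'))^2=\sum_j\frac{|\mathcal I_j|^2}{2^j}\le\Big(\sum_j\int_{\mathcal I_j}\sqrt{2/u}\,du\Big)^2=8\big(\sqrt{f(s)}-\sqrt{f(s')}\big)^2.$$
Apply (12) to each $h_j$, and use $\mathbb V(P_t,h_j)\le P_t(h_j-h_j(s_t))^2$. For all such $f$ simultaneously, this gives
$$Z(f)\le\theta\,\mathcal Q(f)+\kappa\sum_{s\in\mathcal S}f(s).\tag{13}$$

*Step 3: the value of $\hat\pi$.* In every state, $\hat\pi$ plays $a_\dagger$ with probability at least $1/(M+1)$. In the terminal case this makes it proper. In the reset case, any observed episode is also a path of positive probability from $s_{\rm init}$ to $g$, so $\hat\pi$ is again proper.

The expected number of steps before the first use of $a_\dagger$ is at most $M$, so $\tilde V\le(M+1)J'$. Since $U$ is a subsolution and $\hat\pi$ is proper, $\tilde V\ge U$. Put
$$x=1+\frac{\tilde V-U}{J'}\in[1,M+2],\qquad f=x^{1+\theta}.$$
Then $f(g)=1$ and $x^\theta\le e$. The Bellman equation of $\hat\pi$ reads
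$$(n(s)+\kappa)\tilde V(s)=\sum_{t:s_t=s}(\tilde c_t+P_t\tilde V)+\kappa\big(\tilde c(s,a_\dagger)+\tilde V(s_\dagger)\big).$$
Substitute $\tilde c_t=\Delta_t+U(s)-P_tU$, use $U\ge0$, and divide by $J'$. This yields
$$\sum_{t:s_t=s}(P_tx-x(s))\ge\kappa(x(s)-2)-\frac1{J'}\sum_{t:s_t=s}\Delta_t.\tag{14}$$

*Step 4: convexity cancels the variance.* For $u,v>0$, weighted AM-GM gives $(1-\theta)v^{1+\theta}+2\theta(uv)^{(1+\theta)/2}\ge(1+\theta)u^\theta v$. Rearranged, this is the refined Young inequality of Kittaneh and Manasrah (2010):
$$v^{1+\theta}-u^{1+\theta}\ge(1+\theta)u^\theta(v-u)+\theta\big(v^{(1+\theta)/2}-u^{(1+\theta)/2}\big)^2.$$
Take $u=x(s_t)$ and $v=x(s')$, average over $s'\sim P_t$, and sum over $t$. By (14) and $x^\theta\le e$,
$$\sum_t(P_tf-f(s_t))\ge\theta\,\mathcal Q(f)+\kappa\sum_{s\in\mathcal S}f(s)-(1+\theta)e\Big(2\kappa S+\frac1{J'}\sum_t\Delta_t\Big).$$

The run consists of $K$ complete episodes, so the left side equals $Z(f)-K(f(s_{\rm init})-1)$. Comparing with (13) cancels the first two terms on the right, and leaves
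$$K(f(s_{\rm init})-1)\le(1+\theta)e\Big(2\kappa S+\frac1{J'}\sum_t\Delta_t\Big).$$
The lemma follows from $f-1\ge(1+\theta)(x-1)$. ∎

## Appendix G. Regret without the $S^2$ Term

Let $\mathrm{Reg}_K$ be the total cost of $K$ episodes minus $KV^\star(s_{\rm init})$. This section does not use Assumption 1.

**Theorem 12.** *Suppose that $c_{\min}>0$ or $\overline T<\infty$. There is an algorithm that does not know $B_\star$ and, given $K$ and $\delta$, achieves*
$$\mathrm{Reg}_K=\tilde O\big(B_\star\sqrt{SAK}+B_\star SA\big)$$
*with probability at least $1-\delta$. The dependence on $\min\{1/c_{\min},\overline T\}$ is polylogarithmic.*

*Proof.* Let $\tilde c=c+1/(4K\overline T)$ and $\underline c=\min_{s,a}\tilde c(s,a)>0$. Run Algorithm 2 with $B=2^j$ and confidence $\delta/(8j^2)$, for $j=1,2,\dots$. After an abort, start the next run from the current state. Stop when $K$ episodes have ended in total.

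In each run, take $\lambda=\min\{1/64,\sqrt{G/K}\}/B$, and let $M$ be the least positive integer with $M\underline c>2KB+2G/\lambda$. Such an $M$ exists because $G$ is polylogarithmic in $M$.

With probability at least $1-\delta$, Lemma 4 holds in all runs. Its cost bound shows that no run reaches $M$ steps. By (4), $W\le V^\star+1/(4K)$. Hence the first run with $B\ge2B_\star$ has $\hat V<B$ and never aborts, so all runs have $B\le4B_\star$.

Each episode begins in exactly one run. Summing Lemma 4 over the runs gives
$$\mathrm{Reg}_K\le\frac14+\sum_{B=2^j\le4B_\star}\Big(12\lambda B^2K+\frac{2G}\lambda\Big)=\tilde O\big(B_\star\sqrt{SAK}+B_\star SA\big).\qquad∎$$

## Appendix H. Auxiliary Lemmas

**Lemma 13.** *Take $\rho$ and $\phi$ as in Appendix B, and let each $V_t\in[0,B]^{\mathcal S_+}$ be determined before $s_t'$ is drawn. With probability at least $1-\delta$, the following holds for all $n$ and all numbers $x_t,y_t\ge0$. If $x_t+P_tV_t-\lambda\mathbb V(P_t,V_t)\le V_t(s_t)+y_t$ for all $t\le n$, then*
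$$(1-\rho)\sum_{t\le n}x_t\le\sum_{t\le n}y_t+\sum_{t\le n}\big(\phi(V_t(s_t))-\phi(V_t(s_t'))\big)+\frac{\ln(1/\delta)}\lambda.$$

*Proof.* Sum Lemma 7 over $t$, and apply (3) to the functions $\phi(V_t)$. The event in (3) does not involve $x_t$ or $y_t$, so these may depend on the entire sample. ∎

**Lemma 14.** *Let $E\subseteq[R]^n$ have density $\beta>0$, where $R\ge\max\{4,16\ln(1/\beta)\}$. Let $\beta(w)$ be the density of $E$ within $\{r:r_j\ne w_j\text{ for all }j\}$. Then $\beta(w)\ge\beta/2$ for at least half of all $w\in[R]^n$.*

*Proof.* Let $\mathsf u$ be uniform on $[R]$. Suppose that a symbol has law $p$, and let $p'$ be the law of a uniformly chosen different symbol. Then $p'-\mathsf u=(\mathsf u-p)/(R-1)$. A vector $v$ with zero sum satisfies $\|v\|_2^2\le\|v\|_1^2/2$. Bounding KL by $\chi^2$ and then using Pinsker's inequality,
$$\mathrm{KL}(p'\|\mathsf u)\le\frac R{(R-1)^2}\|p-\mathsf u\|_2^2\le\frac2R\,\mathrm{KL}(p\|\mathsf u).$$

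Now draw $r$ uniformly from $E$. Given $r$, draw the $w_j$ independently and uniformly from $[R]\setminus\{r_j\}$. The law $\nu$ of $w$ has density $\beta(w)/\beta$ with respect to $\mathsf u^{\otimes n}$. Given $r_{<j}$, the symbol $w_j$ is independent of $w_{<j}$. The chain rule and convexity of KL therefore give
$$\mathrm{KL}(\nu\|\mathsf u^{\otimes n})\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(w_j\mid r_{<j})\,\|\,\mathsf u\big)\le\frac2R\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(r_j\mid r_{<j})\,\|\,\mathsf u\big)=\frac2R\ln\frac1\beta\le\frac18.$$

By Pinsker's inequality, the total variation distance between $\nu$ and $\mathsf u^{\otimes n}$ is at most $1/4$. This distance is the uniform average of $(1-\beta(w)/\beta)_+$, which is at least half the fraction of $w$ with $\beta(w)<\beta/2$. That fraction is thus at most $1/2$. ∎
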